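# Quantum cheap talk in duopolies of asymmetric information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a symmetric linear duopoly in which the firms have independent private costs or demands and may talk before competing. There is no referee, mediator or prior entanglement. When no type can be driven out of the market, finitely many rounds of classical talk never change the outcome. We show that one qubit, answered by one bit, does change it for every such type distribution whose weakest type lies below an explicit threshold. The equilibrium is exact, withstands all quantum deviations, and raises the profit of every type. For strategic complements the threshold is sharp: one qubit can be informative exactly when a trusted mediator can. For the homogeneous Cournot market, on an explicit range of distributions, one qubit outperforms classical talk of unlimited length.

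## I. Introduction

Quantum game theory asks whether quantum resources give self-interested players outcomes that are closed to them classically [1]. Markets were an early test. Li, Du and Massar quantized the Cournot duopoly [2]. Du, Li and Ju added a privately known cost, motivated by the prospect of quantum communication between firms [3]. In their scheme, however, strategies are restricted, and a referee's measurement fixes the quantities. These are linear functions of the firms' choices, so a classical referee could do the same, in line with the objections of Ref. [4].

Advantages that survive such objections are known for games with a state supplied in advance [5], and for games extended by a checking stage [6]. They leave open the question behind Ref. [3]: can two firms in an ordinary market gain anything just by exchanging quantum messages?

The classical benchmark is well understood. Every firm wants to appear strong, so unverifiable announcements are not believed [7]. Goltsman and Pavlov proved that cheap talk fails in a Cournot duopoly where all types stay active, while a trusted mediator can succeed [8]. Dai and Merotto recently found the exact condition for mediation to succeed in linear-quadratic games with strategic complements [9]. In both works the mediator essentially computes whether both firms are weak. Cryptography can replace a mediator under computational assumptions [10], but unconditionally secure computation of such functions is impossible even with quantum messages [11].

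In this paper we show that the firms need neither a mediator nor secure computation. Under the conditions of Theorem 3, one qubit and one bit sustain an informative equilibrium in markets where classical talk cannot (Theorem 1). For strategic complements this happens exactly when mediation can be informative. The equivalence with mediation extends to all two-player games of Ref. [9], apart from one borderline case (Theorem 4). Unlike Ref. [3], we give private information to both firms.

## II. Classical talk in the duopoly of asymmetric information

Firm $i$ chooses $q_i\ge0$ and earns

$$u_i=q_i(k_i-q_i-bq_j),\qquad -2<b\le1,\quad b\ne0. \tag{1}$$

For $b=1$ this is the Cournot market of Ref. [3], with linear price and $k_i=a-c_i$. For $0<b<1$ the products are differentiated. For $b<0$ it describes price competition, with markup $q_i$ and private demand level $k_i$.

The types $k_1,k_2$ are independent, with a common distribution $F$ of mean $\bar k$. The extreme points of its support are $0<k_-<k_+<\infty$. Put $D=\bar k-k_-$ and $D'=k_+-\bar k$. We use either of two conditions:

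* **(A)** $2k_->bk_+$. Every type then stays active even against the largest monopoly output. This is automatic for $b<0$.
* **(B)** $b=1$, $D'\le D$, and $7/15\le k_-/\bar k<1/2$.

Without communication, type $k$ plays $q^*(k)$ and earns $q^*(k)^2$, where

$$q^*(k)=\frac{k-bm}{2},\qquad m=\frac{\bar k}{2+b},\qquad q_-:=q^*(k_-)=\frac{2k_--bD}{2(2+b)}. \tag{2}$$

Both conditions give $q_->0$. Under (B), $D/8\le q_-<D/6$.

Equilibrium means Bayes-Nash equilibrium, with actions of finite second moment. An equilibrium is *informative* unless $q_i=q^*(k_i)$ almost surely for both firms.

In *classical talk* the firms exchange simultaneous messages from countable alphabets, round after round, and then choose their actions freely. The probability of a finite transcript factorizes between the firms, so their private data remain independent given the transcript. By martingale convergence the same holds for infinite transcripts. Let $X_i$ be the posterior mean of $k_i-\bar k$. Then $\mathbb EX_i=\mathbb EX_1X_2=0$.

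**Theorem 1.** *(a) Under (A), classical talk with a fixed finite number of rounds has no informative equilibrium. (b) Under (B), classical talk has none, even with infinitely many rounds.*

Part (a) is the argument of Ref. [8]. Part (b) needs a different one, because a weak firm may shut down and there may be no last round.

*Proof of (a).* Under (A) all best replies are interior. After a transcript, type $k$ of firm 1 therefore plays

$$q^*(k)+\alpha X_1-\frac{b}{4-b^2}X_2>0,\qquad \alpha=\frac{b^2}{2(4-b^2)}, \tag{3}$$

and earns the square of this number.

Fix a history of positive probability just before the last round. Firm 1's message does not affect $X_2$, and every type's profit increases strictly with $X_1$. All messages used must thus give the same $X_1$, and similarly for firm 2. So the last round changes neither posterior mean, and Eq. (3) already holds before it. Induction gives $X_1=X_2=0$. ∎

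*Proof of (b).* Scale so that $D=1$, and put $e=2q_-\in[1/4,1/3]$. Then $2k_-=1+3e$. The variable $v=k-k_-$ lies in $[0,2]$ and has mean 1, and $|X_i|\le1$.

Given the transcript, let $\mathbb E_i$ denote the posterior average over firm $i$'s type, and let $m_i$ be its mean output. Define

$$\zeta_i=m_j-k_-,\qquad s_i=\mathbb E_i(\zeta_i-v)^+,\qquad \phi_i(v)=\zeta_i^2-[(\zeta_i-v)^+]^2 .$$

Type $v$ produces $(v-\zeta_i)^+/2$, and four times its profit is $v^2-2v\zeta_i+\phi_i(v)$. Averaging the outputs, and noting that no type produces more than $k/2$, gives

$$x_i:=X_i+s_i=\zeta_i+2\zeta_j+3e,\qquad \zeta_i\le \frac{X_j}{2}+\frac{1-3e}{4}. \tag{4}$$

Consider the deviation in which firm $i$ draws a fictitious type from $v\,dF$, talks as that type would, and then plays its true best reply. The transcript now has density $1+X_i$ with respect to its equilibrium law. Average the incentive constraint over the true type. The terms $v^2$ and $2v\zeta_i$ cancel, leaving

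$$\mathbb E\Lambda_i\ge0,\qquad \Lambda_i:=\mathbb E_i\phi_i-(1+X_i)\int\phi_i\,dF .$$

If $\zeta_i\le0$, then $\Lambda_i=-X_i\zeta_i^2$. If $\zeta_i>0$, concavity gives $\phi_i(v)\ge v\zeta_i^2/2$ on $[0,2]$. Together with Jensen's inequality this gives

$$\Lambda_i\le\tfrac12(1-X_i)\zeta_i^2-s_i^2. \tag{5}$$

The quantity

$$\Phi=\Lambda_1+\Lambda_2+e^2(X_1+X_2)-\tfrac{8e}{3}X_1X_2$$

has nonnegative mean. We show that it is negative unless $X_1=X_2=s_1=s_2=0$, in which case it vanishes and the outputs are $q^*$. This will prove the claim. We use the following identity, a consequence of Eq. (4):

$$-x_1\zeta_1^2-x_2\zeta_2^2+e^2(x_1+x_2)-\tfrac{8e}{3}x_1x_2=-\tfrac19\sum_i x_i^2(6e+x_i). \tag{6}$$

*Case $\zeta_1,\zeta_2\le0$.* Here $x_i=X_i$, so $\Phi$ equals (6), and $6e+x_i\ge1/2$.

*Case $\zeta_1,\zeta_2>0$.* Since $s_i\le\zeta_i$, Eq. (4) gives $X_i\ge3e+2\zeta_j$. Hence $\zeta_j\le1/8$ and

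$$\Phi\le\zeta_1^2+\zeta_2^2-2eX_1X_2\le\tfrac1{32}-18e^3<0 .$$

*Case $\zeta_1>0\ge\zeta_2$* (the remaining case is symmetric). Write $\zeta,s,x$ for $\zeta_1,s_1,x_1$, and $Y=X_2$. Equations (5) and (6) give

$$\Phi\le-\tfrac19x^2(6e+x)-\tfrac19Y^2(6e+Y)+\tfrac12(1+x)\zeta^2+s(L-s),$$

where $L=8eY/3+\zeta^2/2-e^2$.

By Eq. (4), $L<0$ when $Y\le0$. For $0\le Y\le1$, the same bound on $\zeta$ and convexity in $Y$ give

$$L\le\left[\tfrac{8e}{3}+\tfrac{9}{32}(1-e)^2-e^2\right]Y\le\left(\tfrac{3e}{2}+0.41\right)Y .$$

On $[1/4,1/3]$ we have $(3e/2+0.41)^2\le8e/3$, as one checks at the endpoints. Thus $s(L-s)\le 2eY^2/3$ for either sign of $Y$. With $\xi=3\zeta>0$ we obtain

$$9\Phi\le\tfrac12(1+x)\xi^2-x^2\left(\tfrac32+x\right)-Y^3,\qquad 2Y\ge x+\xi+\tfrac34,\qquad x\ge-1 .$$

If $x\ge-3/8$, the arithmetic-geometric mean inequality gives

$$Y^3\ge\tfrac{27}{32}\left(x+\tfrac34\right)\xi^2>\tfrac12(1+x)\xi^2 .$$

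If $x<-3/8$, then $x^2(\tfrac32+x)>0.15$, while the same inequality gives

$$\tfrac12(1+x)\xi^2-Y^3\le\tfrac{2}{27}\left(2Y+\tfrac14\right)^3-Y^3<0.03$$

on the admissible range $-1/8\le Y\le1$. In both situations $\Phi<0$. ∎

We next bound what any form of communication can do. For $b<0$ and atomless $F$ with interval support, the bound is due to Ref. [9]. We adapt its comparison of variances and covariances to cover arbitrary $F$ and $b>0$.

**Theorem 2.** *Assume (A) and $q_-\ge D/(4-2|b|)$. Then no communication scheme, classical or quantum, with or without a mediator, has an informative equilibrium.*

*Proof.* Put $\delta_i=q_i-q^*(k_i)$, $\tilde k_i=k_i-\bar k$, $A_i=\mathbb E\tilde k_i\delta_i$ and $V_i=\mathbb E\delta_i^2$. Let $A=A_1+A_2$ and $V=V_1+V_2$. Optimality of the actions gives

$$2\delta_i=-b\,\mathbb E[\tilde k_j/2+\delta_j\mid k_i,q_i].$$

Multiplying by $1$, $\tilde k_i$ and $\delta_i$ and averaging yields

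$$\mathbb E\delta_i=0,\qquad 2A_i=-b\,\mathbb E\tilde k_i\delta_j,\qquad A=2V+2b\,\mathbb E\delta_1\delta_2\ge(2-|b|)V. \tag{7}$$

Type $k$ can imitate type $k'$ and then add $(k-k')/2$ to its action, which stays positive by (A). It earns $q^*(k)^2+2q^*(k)M(k')+N(k')$, where $M$ and $N$ are the means of $\delta_i$ and $\delta_i^2$ given the type.

This is maximal at $k'=k$. Comparing two types shows that $M$ is nondecreasing. Since $q^*(k)\ge q_-$, it then shows that $2q_-M+N$ is nonincreasing, so its covariance with $k$ is nonpositive. Therefore

$$DV\le2q_-A\le-\sum_i\mathbb E\tilde k_i\delta_i^2\le DV .$$

Equality forces $\delta_i=0$ whenever $k_i>k_-$. Then $A_i=-D\,\mathbb E\delta_i=0$, and Eq. (7) gives $V=0$. ∎

Under (A), Eq. (7) also shows that shared entanglement without messages is useless. In that case $\delta_j$ is independent of $k_i$, so $A=V=0$.

## III. Quantum talk in the duopoly of asymmetric information

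Each type is assigned a number $t=t(k)\in[0,1/2]$. Write $a_0=\sqrt{1-t}$, $a_1=\sqrt t$ and $z=1-2t$. The conversation is as follows.

1. Firm 1 prepares $a_0(k_1)|00\rangle+a_1(k_1)|11\rangle$ and sends the second qubit to firm 2.
2. Firm 2 applies a controlled-$Z$ gate between that qubit and its own qubit $a_0(k_2)|0\rangle+a_1(k_2)|1\rangle$. It measures the received qubit in the basis $|\pm\rangle$ and returns the outcome $n\in\{0,1\}$. Silence counts as $0$.
3. Firm 1 applies $Z^n$. Each firm measures an observable $Q(k_i)$ on its remaining qubit and plays the result.

This is a standard way to perform a remote controlled gate [12]. The bit $n$ is uniform, and for either value the final state is

$$\sum_{y,y'}(-1)^{yy'}a_y(k_1)\,a_{y'}(k_2)\,|y\,y'\rangle .$$

No step is enforced, and a firm may substitute any quantum operation.

What limits a deviator is that the honest firm's retained qubit undergoes only operations diagonal in $|0\rangle,|1\rangle$. Purify everything else, including the bit $n$. Whichever firm deviates, the state before the final measurements has the form

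$$a_0(k')|0\rangle|\epsilon_0\rangle+a_1(k')|1\rangle|\epsilon_1\rangle, \tag{8}$$

where $k'$ is the honest type and $\epsilon_0,\epsilon_1$ are unit vectors independent of $k'$. After a dilation, the deviator's action is the value of an observable $R$ on the second factor. Honest play by type $k$ corresponds to $R=Q(k)$ and

$$\epsilon_y=e_y:=Z^y\big(a_0(k)|0\rangle+a_1(k)|1\rangle\big).$$

We now choose the observables. Let $t$ be nonincreasing and not almost surely constant. Define

$$\pi_1=\mathbb Et,\quad \pi_0=1-\pi_1,\quad \sigma=\pi_0\pi_1,\quad g=\pi_0-\pi_1,\quad \tau=\mathbb E\,t(1-t),\quad C=-\mathrm{Cov}(t,k),$$

$$\Gamma=1+\frac{bg^2\tau}{2\sigma}-b^2\tau,\qquad \lambda=\frac{\tau\Gamma}{C},\qquad w=\frac{bC}{4\sigma\Gamma},\qquad h=b\tau w=4\lambda\sigma w^2. \tag{9}$$

These satisfy $\pi_1/2\le\tau\le\sigma$, $0<C\le\pi_1D$, $0\le g\pi_1\le1/8$ and $g^2+4\sigma=1$. Consequently

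$$\Gamma\ge1+\min\left\{0,\ \tfrac b2g^2-\tfrac{b^2}{4}(1-g^2)\right\}\ge1-\tfrac{|b|}{2}>0, \tag{10}$$

and $h>0$. With $p(k)=q^*(k)-gh$, set

$$Q(k)=p(k)I+hZ+w\begin{pmatrix}gt&-\sqrt{t(1-t)}\\-\sqrt{t(1-t)}&g(1-t)\end{pmatrix}. \tag{11}$$

**Lemma 1.** *Suppose that*

$$z(k)=\min\{1,\,4\lambda p(k)\}\quad\text{for all }k\in[k_-,k_+]. \tag{12}$$

*Then these strategies form an equilibrium of the game in which all real actions are allowed, and type $k$ earns*

$$U(k)=\big(q^*(k)+2\pi_1h\big)^2+4\sigma w^2t(k)^2. \tag{13}$$

*Proof.* For a given type $k$ put

$$p_0=p-\pi_1w,\quad p_1=p+\pi_0w,\quad h_0=h+\pi_1zw,\quad h_1=h-\pi_0zw .$$

Direct multiplication gives

$$Q(k)e_y=p_ye_y+h_ye_{1-y}. \tag{14}$$

The honest rival enters the profit through the averages $S_{yy'}=\mathbb E[a_ya_{y'}Q_{yy'}]$ over its type. They are

$$S_{00}=\pi_0m+2\sigma h+\tfrac C2+g\tau w,\quad S_{11}=\pi_1m-2\sigma h-\tfrac C2+g\tau w,\quad S_{01}=-\tau w .$$

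The definition of $w$ reads $bC/2=2\sigma w+g^2h-2b\sigma h$. Substituting this gives

$$k\pi_y-bS_{yy}=2\pi_yp_y,\qquad -bS_{01}=\pi_0h_0+\pi_1h_1 .$$

By Eq. (8), an arbitrary deviation of type $k$ earns

$$\begin{aligned}
&\sum_y\pi_y\big(k\langle\epsilon_y|R|\epsilon_y\rangle-\|R\epsilon_y\|^2\big)-b\sum_{y,y'}S_{yy'}\langle\epsilon_y|R|\epsilon_{y'}\rangle\\
&\quad=\sum_y\pi_y\big(2\,\mathrm{Re}\langle p_y\epsilon_y+h_y\epsilon_{1-y}|R\epsilon_y\rangle-\|R\epsilon_y\|^2\big)\\
&\quad\le\sum_y\pi_y\|p_y\epsilon_y+h_y\epsilon_{1-y}\|^2\\
&\quad=\sum_y\pi_y(p_y+h_y)^2-2\big(1-\mathrm{Re}\langle\epsilon_0|\epsilon_1\rangle\big)K,
\end{aligned} \tag{15}$$

where

$$K=\sum_y\pi_yp_yh_y=ph-\sigma zw^2=\sigma w^2(4\lambda p-z).$$

Condition (12) says that $K\ge0$ and $(1-z)K=0$. Hence no deviation earns more than $\sum_y\pi_y(p_y+h_y)^2$, which equals (13). Honest play attains this value, by Eq. (14) and $\langle e_0|e_1\rangle=z$. ∎

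Equation (12) is a self-consistency condition, since $\lambda$ and $p$ depend on $t$. The difficulty is to find a solution other than the uninformative limit $t\equiv0$. We solve it in a form that will also serve for Theorem 4.

**Lemma 2.** *Let $r$ be affine with slope $\rho>0$, and suppose $0<r_-:=r(k_-)<D/(4+2b)$. There are $t_0\in(0,1/2]$ and $\ell>0$ such that*

$$t(k)=\big(t_0-2\rho\ell(k-k_-)\big)^+$$

*has $\lambda=\ell$. If also $r_-\ge gh$ for this $t$, then $z(k)=\min\{1,4\lambda(r(k)-gh)\}$.*

*Proof.* Consider the rectangle

$$0\le t_0\le\tfrac12,\qquad \frac{1-|b|/2}{2D}\le\ell\le\frac1{2r_-}.$$

Map $(t_0,\ell)$ to $(t_0',\ell')$, where $\ell'=\min\{\lambda,1/(2r_-)\}$ and $t_0'$ is the point of $[0,1/2]$ nearest to

$$\tfrac12\big(1+b^2g\tau^2/\sigma-4\ell r_-\big).$$

By Eq. (10) and $\tau/C\ge1/(2D)$, the image lies in the rectangle. The map is continuous for $t_0>0$, because $k_-$ belongs to the support of $F$.

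As $t_0\to0$, the set where $t>0$ shrinks to $k_-$, uniformly in $\ell$. Hence $C/\pi_1\to D$, $\tau/\pi_1\to1$ and $\sigma/\pi_1\to1$. It follows that $\lambda\to(2+b)/(2D)$ and $\tau^2/\sigma\to0$. The map thus extends continuously to $t_0=0$, and Brouwer's theorem gives a fixed point.

If $t_0=0$ at this point, then $\ell\le(2+b)/(2D)<1/(4r_-)$. This makes $t_0'>0$, a contradiction. If $\ell=1/(2r_-)$, then $t_0'=0$ because $b^2g\tau^2/\sigma<1$, and this has just been excluded. So $t_0>0$ and $\ell=\lambda$.

Since $b^2g\tau^2/\sigma=4\lambda gh$, the condition $r_-\ge gh$ now gives $1-2t_0=4\lambda(r_--gh)$. The formula for $z$ follows. ∎

**Theorem 3.** *Assume either (B), or (A) together with*

$$q_-<\frac{D}{4+2b},\qquad\text{equivalently}\qquad \frac{k_-}{\bar k}<\frac{1+b}{3+b}. \tag{16}$$

*Then the exchange of one qubit and one bit has an informative equilibrium in which all actions are positive. Every type earns strictly more than it does without communication.*

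*Proof.* Condition (B) implies (16). Apply Lemma 2 with $r=q^*$ and $\rho=1/2$. We first show that $p_0,p_1>0$ for every type.

For $b<0$ we have $w<0$, so $p_1$ is the smaller. Equation (10) gives $4\Gamma\ge(4+2b)(1+2|b|\sigma)$, and $g\pi_1\le2\sigma$. By Eq. (2),

$$q^*-p_1=|w|(\pi_0+|b|g\tau)\le\frac{|b|D}{4\Gamma}(1+|b|g\pi_1)\le\frac{|b|D}{4+2b}<q_- .$$

For $b>0$ the smaller is $p_0$. We claim that $t(k_+)=0$. Otherwise $t$ is affine with slope $-\lambda$, and

$$\mathrm{Var}\,t=\lambda C=\tau\Gamma\ge\tau-\tau^2>\tau-\pi_1^2 .$$

This is impossible, since $t\le1/2$ gives $\mathbb Et^2\le\tau$. Convexity of $t$ now yields $\pi_1\le D'/(2D+2D')$, so

$$q^*-p_0=w(\pi_1+bg\tau)\le\frac{bD}{4\Gamma}\left(\frac{\pi_1}{\pi_0}+bg\pi_1\right)\le\frac{bD}{4\Gamma}\left(\frac{D'}{2D+D'}+\frac b8\right). \tag{17}$$

Under (A), Eq. (2) gives $q_->(bD'+b^2D/2)/(4-b^2)$. This exceeds (17), because $4\Gamma\ge4-b^2$. Under (B) we have $\pi_1\le1/4$, so $4\Gamma\ge15/4$ by Eq. (10). Then (17) is at most $11D/90<D/8\le q_-$.

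Thus $p_0,p_1>0$ in all cases. Their weighted mean $p$ is positive too, so $q_->gh$, and Lemma 2 gives (12).

It remains to check the signs of the actions. If $t(k)=0$, the firm's qubit is always $|0\rangle$ and its action is $p+h>0$. If $t(k)>0$, then $K=0$, which forces $h_0h_1\le0$. By Eq. (14), $Q(k)$ has trace $p_0+p_1>0$ and determinant $p_0p_1-h_0h_1>0$, so both eigenvalues are positive.

The equilibrium of Lemma 1 is therefore also an equilibrium under the restriction $q_i\ge0$. Since $h>0$, Eq. (13) gives $U(k)>q^*(k)^2$. ∎

For $b<0$ the thresholds of Theorems 2 and 3 coincide. So in price competition with private demand, for every $F$, finite classical talk is never informative, and one qubit can be informative if and only if a trusted mediator can.

For each $0<b<1$, conditions (A) and (16) are compatible. With $b=1/4$ and uniform $F$, for example, they read $4.2<k_+/k_-<8$.

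The advantage comes from the trade-off between information and disturbance. A strong firm chooses $t=0$. It learns nothing and leaves its rival's qubit intact, and an intact qubit is evidence of strength. A weak firm chooses $t>0$ and learns about its rival, but the resulting disturbance partly exposes it. Exposure costs more for a firm that sells more, so only weak firms accept it. Reading a classical message leaves no such trace. The same physical principle underlies certified deletion [13].

The agreement with mediation holds beyond the duopoly (1). Up to rescaling and a term depending only on one's own type, the two-player games of Ref. [9] have payoffs

$$q_i(k_i-q_i-bq_j)+\eta(k_i)q_j,\qquad -2<b<0, \tag{18}$$

with $\eta$ affine and real actions. The distribution $F$ is atomless, with full support on a bounded interval of any sign.

Put $r=q^*-\eta/b$, and let $\rho$ be its slope. After reversing the signs of all types and actions if necessary, $r(\bar k)\ge0$. In this notation, Theorems 1 and 2 of Ref. [9] say that a mediator has an informative equilibrium if and only if $\rho\ge0$ and $r_-<D/(4+2b)$.

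**Theorem 4.** *A game (18) with $\rho\ne0$ has an informative equilibrium with a mediator if and only if it has one without a mediator, using at most one qubit and one bit.*

*Proof.* A mediator can reproduce any quantum equilibrium by simulating the conversation for the reported types. Conversely, suppose $\rho>0$ and $r_-<D/(4+2b)$.

First let $r_-\ge\alpha D/2$, with $\alpha$ as in Eq. (3). Take $t$ from Lemma 2. By Eqs. (9) and (10),

$$gh\le\frac{b^2g\pi_1D}{4\Gamma}\le\frac{b^2D}{16(2+b)}<\frac{\alpha D}{2}\le r_-,$$

so $z=\min\{1,4\lambda(r-gh)\}$. The new payoff term adds

$$\eta(k)\big(S_{00}+S_{11}+2S_{01}\mathrm{Re}\langle\epsilon_0|\epsilon_1\rangle\big)$$

to each line of Eq. (15). Up to a constant, this replaces $K$ by $\sigma w^2[4\lambda(r-gh)-z]$, and the proof of Lemma 1 applies. The equilibrium is informative because, by Eq. (14), type $k$ has mean action $q^*(k)+(z(k)-g)h$.

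If instead $r_-<\alpha D/2$, one classical bit suffices. Let firm 1 announce whether $k_1\ge\kappa$, which makes $X_1$ equal to $X_+>0$ or $X_-<0$. Up to a constant, type $k$ then earns $(r(k)+\alpha X_1)^2$. Its gain from announcing "high" increases with $k$. So truthful announcement is an equilibrium when

$$2r(\kappa)+\alpha(X_++X_-)=0 .$$

The left side is continuous in $\kappa$. It tends to $2r_--\alpha D<0$ at $k_-$ and to $2r(k_+)+\alpha D'>0$ at $k_+$, so it has an interior zero. ∎

We close with the market of Ref. [3], where $b=1$ and the cost takes two values a distance $\Delta$ apart. Let each firm have the high cost with probability $\theta\le1/2$. In terms of the informational asymmetry $s=\theta(1-\theta)\Delta^2/\bar k^2$ introduced there, condition (B) reads

$$\frac14<\frac{(1-\theta)s}{\theta}\le\frac{64}{225}.$$

Take $\theta=1/2$ and $k\in\{351,1119\}$. Then $t(351)=1/3$ and $t(1119)=0$ solve Eq. (12), with $w=108$ and $h=12$. The low-cost firm produces $441$. The high-cost firm measures its qubit in the basis $|\pm\rangle$ and produces $81\mp36\sqrt2$. The profits are:

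| | High-cost firm | Low-cost firm |
|---|---|---|
| Every equilibrium of classical talk, of any length | $53^2$ | $437^2$ |
| One qubit and one bit | $63^2$ | $441^2$ |

## IV. Conclusion

We have shown that quantum messages alone can make cheap talk credible in a linear duopoly with independent, identically distributed private types. Under the conditions of Theorem 3, one qubit and one bit raise every type's profit above what the classical talk of Theorem 1 allows. The construction uses no referee, restriction on strategies, computational assumption or threat. For strategic complements it is informative on the whole range where mediation can be, although we do not claim that it attains the mediator's best payoffs.

Two questions remain. For substitutes satisfying (A), our results do not decide the range $D/(4+2b)\le q_-<D/(4-2b)$. They also do not cover markets in which only one firm has private information.
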